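\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Federated Adversarial Linear Bandits with a\\ Horizon-Free Number of Communication Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated adversarial linear bandits, $N$ clients choose actions in $\R^d$ for $T$ rounds, and each client observes only its own reward. Pooling observations reduces regret, but existing algorithms obtain this benefit only if the number of communication rounds grows linearly with $T$. This paper shows that, against an oblivious adversary, that number need not grow with $T$ at all. Suppose that clients communicate only between $M$ phases fixed in advance, and that $T\ge d^2$. On the Euclidean ball, the minimax regret per client is shown to be $\sqrt{T(1+d/N+d/M)}$ up to logarithmic factors, for all $N$ and $M$. For an arbitrary compact action set, $d\min\{N,d\}$ phases suffice for regret $\tilde\gO(\sqrt{dT(1+d/N)})$, which is optimal in the worst case even with unlimited communication. Both results allow every client to have a different reward sequence. The minimax regret on the ball against an adaptive adversary is also determined. There, any speedup beyond logarithmic factors requires $\Omega(T/d)$ phases.
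\end{abstract}

\section{Introduction}
Routing, scheduling and recommendation can often be modeled as linear bandit problems, in which a learner picks a vector from a set of actions and observes only the value of an unknown linear reward at that vector. When rewards change arbitrarily over time, a single learner can achieve regret $\tilde\gO(d\sqrt T)$ on any action set and $\tilde\gO(\sqrt{dT})$ on the Euclidean ball \citep{Bubeck2012}. These rates exceed the full-information rates by a factor $\sqrt d$, which comes from the variance of the reward estimates. A group of clients can reduce this variance by averaging their estimates at a server.

Communication with the server is expensive, so it usually takes place on a sparse schedule. If rewards are stochastic and stationary, little is lost, because old observations remain valid \citep{Wang2020}. If rewards are adversarial, the server's model becomes stale between communication rounds. \citet{Patel2023} introduced federated adversarial linear bandits in this setting. For $N$ clients, $M$ phases and comparators in the Euclidean ball, they obtained regret $\gO(\sqrt T+d\sqrt{T/N}+T\sqrt{d/M})$ per client, without a matching lower bound. The last term is linear in $T$ when $M$ is bounded, and it is of order $\sqrt T$ only when $M$ is proportional to $T$. This leaves a basic question open: \emph{How many communication rounds do clients need in order to obtain the full benefit of collaboration in adversarial linear bandits?}

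This paper addresses the question with a \textbf{fed}erated \textbf{p}robe, \textbf{r}espond and \textbf{a}larm algorithm, called Fed-PRA. Within a phase, a client spends half of its rounds estimating rewards around the server's model. In the other half, it shifts the model by a linear function of its running estimate. Because the shift is linear, estimation noise cancels in expectation, and the client earns a surplus that pays for the staleness of the model. If the running estimate becomes too large for the shift to be feasible, the client raises an alarm and learns on its own until the phase ends. In expectation, the surplus also pays for this local learning.

On the Euclidean ball, Fed-PRA has regret $\tilde\gO(\sqrt{T(1+d/N+d/M)})$ against an oblivious adversary, and a lower bound shows that all three terms are necessary. Hence $\min\{N,d\}$ phases are necessary and sufficient, up to logarithmic factors. For arbitrary action sets, including combinatorial ones, Fed-PRA attains the optimal worst-case regret up to logarithmic factors with $d\min\{N,d\}$ phases. The lower bound on the number of phases is a factor $d$ smaller in this case. Two further results show that horizon-free communication is impossible if the adversary is adaptive, or if the fixed comparator is replaced by a class of time-varying policies.

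\section{Problem Statement}
There are $N$ clients and a compact action set $\gA\subset\R^d$ with convex hull $\gX$. A vector $r$ is \emph{admissible} if $|\ip ar|\le1$ for all $a\in\gA$. Before the interaction starts, an adversary fixes admissible reward vectors $r_{i,t}$ for all clients $i\in[N]$ and rounds $t\in[T]$. No relation among these vectors is assumed. In round $t$, client $i$ chooses $a_{i,t}\in\gA$ and observes only $\ip{a_{i,t}}{r_{i,t}}$. To \emph{play} a point $x\in\gX$ means to draw an action in $\gA$ with mean $x$.

The horizon is divided in advance into at most $M\le T$ intervals, called \emph{phases}. Clients exchange messages through the server only between phases. Performance is measured by the regret per client against the best common action,
\begin{align}
\gR_T=\max_{u\in\gA}\ \frac1N\sum_{i=1}^N\sum_{t=1}^T\E\ip{u-a_{i,t}}{r_{i,t}}.\label{eq:regret}
\end{align}
The proposed algorithm treats clients symmetrically. Thus, if all clients face the same rewards, (\ref{eq:regret}) is also the individual regret of each client. The lower bounds allow unequal phases, shared randomness and messages of any size.

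Throughout, $d\ge2$ and $T\ge d^2$. The Euclidean norm is $\|\cdot\|$ and its unit ball is $\Ball^d$. The symbols $\tilde\gO$ and $\tilde\Theta$ hide powers of $\ln T$.

\section{Federated Linear Bandits with Responses and Alarms}
The algorithm is built on a differentiable convex potential $\Phi:\R^d\to\R$. The server holds a vector $z$, and its model is $\nabla\Phi(z)\in\gX$. Each $z$ comes with a positive definite matrix $\Sigma_z$. Write
\begin{align*}
\ip vw_z=v^\top\Sigma_zw,\qquad \|v\|_z^2=\ip vv_z,\qquad D_z(v)=\Phi(z+v)-\Phi(z)-\ip{\nabla\Phi(z)}v.
\end{align*}
A \emph{probe at $z$} is a one-round procedure that draws an action with mean $\nabla\Phi(z)$ and turns the observed reward into an estimate $g$ of the reward vector. Section \ref{sec:regret} lists the properties required of these objects, and Appendix \ref{app:geometry} constructs them. All phases have length $B=\lceil T/M\rceil$, except that the last may be shorter. The parameters are a threshold $\theta$, a response rate $\kappa$ and a learning rate $\eta$.

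\subsection{Probing and Responding}
Number the rounds of a phase $1,\ldots,n$. A client receives $z$ and maintains a running estimate $S_t$ of its cumulative reward vector in the phase, starting from $S_0=0$. In each round it tosses a fair coin. On heads, it probes at $z$ and adds twice the resulting estimate to its running estimate. On tails, it leaves the running estimate unchanged and plays the \emph{response}
\begin{align}
\nabla\Phi(z)+\kappa\Sigma_zS_{t-1}.\label{eq:response}
\end{align}
All clients use independent randomness.

\subsection{Local Learning and Aggregation}
The client raises an \emph{alarm} after the first round $\tau$ in which $\|S_\tau\|_z>\theta$. The alarm is private and causes no communication. In each remaining round $t$ of the phase, the client probes at
\begin{align}
w_{t-1}=z+2\eta(S_{t-1}-S_\tau)\label{eq:local}
\end{align}
and adds the estimate to $S_{t-1}$. At the end of the phase, the server adds $\eta$ times the average of the clients' running estimates to $z$.

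Algorithm \ref{alg} collects these steps. Steps \ref{s:probe} to \ref{s:alarm} describe a client before its alarm, and step \ref{s:local} describes it afterwards. Each client receives one vector and sends one vector per phase.

\begin{algorithm}[t]
\caption{Fed-PRA: Federated Probe, Respond and Alarm}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} Potential $\Phi$, matrices $\Sigma_z$, probes, and parameters $\theta,\kappa,\eta$.
\State \textbf{Initialize:} $z=0$.
\For{each phase, of length $n\le B$}
\ForAll{clients $i\in[N]$}
\State Receive $z$, set $S_0=0$ and clear the alarm.
\For{$t=1,\ldots,n$}
\If{no alarm has been raised}
\State With probability $1/2$, probe at $z$ to obtain $g_t$ and set $S_t=S_{t-1}+2g_t$.\label{s:probe}
\State Otherwise, play the response (\ref{eq:response}) and set $S_t=S_{t-1}$.
\State If $\|S_t\|_z>\theta$, raise the alarm and set $\tau=t$.\label{s:alarm}
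\Else
\State Probe at $w_{t-1}$ in (\ref{eq:local}) to obtain $g_t$ and set $S_t=S_{t-1}+g_t$.\label{s:local}
\EndIf
\EndFor
\State Send $S^i=S_n$ to the server.
\EndFor
\State The server sets $z\leftarrow z+\frac\eta N\sum_{i=1}^NS^i$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}\label{sec:regret}
The analysis uses four properties, with constants $\nu,\sigma,b\ge1$ and $\rho\in(0,1]$. They concern the potential and the probes, and they place no further restriction on the rewards.

\noindent\textbf{(a1)} If $\eta>0$ and $L/T$ is admissible, then $\max_{u\in\gA}\ip uL\le(\Phi(\eta L)-\Phi(0)+\nu)/\eta+2\sqrt T$.

\noindent\textbf{(a2)} If $\|v\|_z\le\rho$, then $D_z(v)\le\|v\|_z^2$ and $\nabla\Phi(z)+\Sigma_zv\in\gX$.

\noindent\textbf{(a3)} Under an admissible reward vector $r$, a probe at $z$ has $\E g=\tilde r$, where $\tilde r$ is admissible and does not depend on $z$. Moreover, $\|\tilde r\|_z\le1$, and $|\ip a{r-\tilde r}|\le1/T$ for all $a\in\gA$.

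\noindent\textbf{(a4)} A probe at $z$ has $\E\|g\|_z^2\le\sigma^2$, and $\|g\|_z\le b$ almost surely.

\begin{theorem}\label{th:main}
Let $\lambda=\ln(2T^3)$ and $\theta_0=200(\sigma\sqrt{B\lambda}+b\lambda)$. Under (a1)--(a4), Fed-PRA with $\theta\ge\theta_0$, $\kappa=\rho/\theta$ and $\eta=\kappa/40$ satisfies
\begin{align}
\gR_T\le\Big(\frac{40\nu}\rho+3\Big)\theta+\frac T\theta\Big(1+\frac{\sigma^2}N\Big)+2\sqrt T+2.\label{eq:main}
\end{align}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

When $\rho$ is an absolute constant, the choice $\theta=\theta_0+\sqrt{T(1+\sigma^2/N)/\nu}$ gives
\begin{align}
\gR_T=\gO\left(\sqrt{\nu T\Big(1+\frac{\sigma^2}N\Big)}+\nu\sigma\sqrt{\frac{T\ln T}M}+\nu b\ln T\right).\label{eq:tuned}
\end{align}
The next two theorems apply this bound to concrete action sets and compare it with lower bounds.

\begin{theorem}\label{th:upper}
For $\gA=\Ball^d$, Fed-PRA can be instantiated so that
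\begin{align}
\gR_T=\gO\left(\sqrt{T\Big(1+\frac dN+\frac dM\Big)}\,\ln^{5/2}T\right).\label{eq:ball}
\end{align}
For every compact $\gA\subset\R^d$, it can be instantiated so that
\begin{align}
\gR_T=\gO\left(\sqrt{dT\Big(1+\frac dN\Big)\ln T}+d^{3/2}\sqrt{\frac TM}\,\ln^2T\right).\label{eq:general}
\end{align}
\end{theorem}
\begin{proof}
See Appendix \ref{app:geometry}.
\end{proof}

\begin{theorem}\label{th:lower}
For $\gA=\Ball^d$, every algorithm with at most $M$ phases has worst-case regret $\Omega(\sqrt{T(1+d/N+d/M)})$. For all $d,N,M,T$, there is a compact $\gA\subset\R^d$ on which every such algorithm has worst-case regret $\Omega(\sqrt{dT(1+d/N+d/M)})$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

On the ball the bounds match up to logarithmic factors, and the number of phases enters the rate exactly as the number of clients does. For general sets, taking $M=d\min\{N,d\}$ in (\ref{eq:general}) gives $\tilde\gO(\sqrt{dT(1+d/N)})$. By Theorem \ref{th:lower}, communicating after every round cannot improve this rate in the worst case.

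\textbf{Challenges of Obtaining the Regret in (\ref{eq:tuned}).} Let $L$ be a client's cumulative reward vector in a phase. If clients keep the server's model throughout the phase, the standard analysis charges about $\eta\|L\|_z^2$ for staleness, which can be as large as $\eta B^2$. If they learn locally instead, it charges $\eta\sigma^2B$ for variance, and this charge is not divided by $N$. The response avoids both charges. In the absence of alarms, its expected surplus in the phase is
\begin{align*}
\frac\kappa2\sum_{s<t}\ip{r_s}{r_t}_z=\frac\kappa4\Big(\|L\|_z^2-\sum_t\|r_t\|_z^2\Big),
\end{align*}
which contains no variance term and covers staleness when $\kappa$ is a large multiple of $\eta$. However, the response must stop before it leaves $\gX$, and stopping correlates it with the noise. The proof shows that this correlation and the variance of local learning are both proportional to the probability of an alarm. Since $\theta$ is well above the noise level, an alarm almost always means that the true cumulative reward vector is large, and the surplus is then large enough to cover both.

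The cancellation of noise uses the fact that rewards are fixed in advance. The following theorem shows that no algorithm can do without this. An \emph{adaptive} adversary may choose the reward vectors of round $t$ after seeing all actions of earlier rounds. Regret is still defined by (\ref{eq:regret}).

\begin{theorem}\label{th:adaptive}
Against an adaptive adversary, the minimax regret on $\Ball^d$ is $\tilde\Theta\big(\sqrt{T\min\{d,\ d/N+T/M\}}\big)$.
\end{theorem}

It also matters that the comparator is a fixed action. Call a sequence of $T$ actions a \emph{policy}, and replace the maximum in (\ref{eq:regret}) by a maximum over a known class $\Pi$ of policies.

\begin{theorem}\label{th:policy}
Let $\gA=\{e_1,\ldots,e_d\}$ and $M\le\sqrt{T/d}$. There is a class $\Pi$ of at most $2dM$ policies against which every algorithm with at most $M$ phases has worst-case regret $\Omega(\sqrt{dT})$. This holds for every $N$ and for an oblivious adversary.
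\end{theorem}
\begin{proof}[Proofs of Theorems \ref{th:adaptive} and \ref{th:policy}]
See Appendix \ref{app:limits}.
\end{proof}

A client that runs Exp4 alone has regret $\gO(\sqrt{dT\ln|\Pi|})$ \citep{Auer2002}. In the setting of Theorem \ref{th:policy}, collaboration therefore saves at most a logarithmic factor.

\section{Related Works and Discussions}
\textbf{Federated Adversarial Bandits.} The closest work is \citet{Patel2023}, whose communication model and objective are used here. Their upper bound allows adaptive adversaries, but no better dependence on $M$ appears to have been known for oblivious ones. Mini-batching \citep{Dekel2012}, applied to a good estimator for the ball, improves their communication term to $\tilde\gO(T/\sqrt M)$, as in Appendix \ref{app:limits}. Theorem \ref{th:upper} obtains $\tilde\gO(\sqrt{dT/M})$ for oblivious adversaries, and Theorem \ref{th:adaptive} shows that the two kinds of adversary differ. \citet{Yi2023} and \citet{Qiu2026} evaluate each client on the average of all clients' losses. Their lower bounds concern that objective and do not apply to (\ref{eq:regret}), where each client is credited with its own rewards.

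\textbf{Cooperative and Stochastic Bandits.} \citet{CesaBianchi2016} and \citet{BarOn2019} study agents that face a common adversarial multi-armed bandit on a network, and \citet{Ito2020} treat linear losses. In these works, neighbors communicate in every round. Very few communication rounds are known to suffice for stochastic linear bandits \citep{Wang2020}, where a fixed parameter generates all rewards.

\textbf{Gains from Local Adaptation.} Earlier work has used a second-order gain to cancel a second-order cost. \citet{Shi2022} do so for bandits with switching costs when two arms are observed per round, and \citet{Saad2023} do so for exp-concave losses with limited advice. Switching to a robust algorithm after a statistical test is familiar from \citet{Slivkins2012}. The contribution here is a stopped linear response that needs only one scalar observation per round, and whose surplus pays for both staleness and the switch. This is what permits phases of length proportional to $T$.

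\textbf{Single-Client Linear Bandits.} The potentials in Appendix \ref{app:geometry} are standard. They come from self-concordant barriers \citep{Abernethy2008} and from continuous exponential weights \citep{Eldan2015}. The probe for the ball is a clipped variant of that of \citet{Bubeck2012}, and the general probe adapts the truncation idea of \citet{Ito2020}. The lower bounds use the shifted ball of \citet{Shamir2015} and the orthogonal adversary of \citet{Bartlett2008}. The proof of Theorem \ref{th:policy} follows the exploration trade-off of \citet{Daniely2015} and \citet{Lattimore2015}.

\section{Conclusion}
Against an oblivious adversary, clients in a linear bandit problem obtain the full benefit of collaboration with a number of communication rounds that does not depend on the horizon. On the Euclidean ball, the trade-off between regret and communication was determined up to logarithmic factors for both oblivious and adaptive adversaries. For general action sets, the worst-case number of phases lies between $\min\{N,d\}$ and $d\min\{N,d\}$ up to logarithmic factors, and this gap remains open. The general construction uses exact samples and moments of log-concave distributions, and its running time was not analyzed.

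\appendix
\section{Proof of Theorem \ref{th:main}}\label{app:main}
By (a3), replacing every $r_{i,t}$ by $\tilde r_{i,t}$ in (\ref{eq:regret}) changes the regret by at most $2$. The vectors $\tilde r_{i,t}$ are deterministic, and the tilde is dropped in this appendix.

Fix a phase of length $n$ and condition on the preceding history, so that $z$ and $x=\nabla\Phi(z)$ are fixed. Consider one client, and set $\tau=n$ if it raises no alarm. The event $\{t\le\tau\}$ is determined before round $t$. On this event $\|\kappa S_{t-1}\|_z\le\rho$, so the response lies in $\gX$ by (a2). Define
\begin{align*}
L_t=\sum_{s\le t}r_s,\qquad Z_t=S_t-L_t,\qquad U=S_n-S_\tau,\qquad Q=\E\|L_\tau\|_z^2.
\end{align*}
The main step is the following lower bound on the client's surplus over $x$.

\begin{lemma}\label{lem:surplus}
Under the conditions of Theorem \ref{th:main},
\begin{align}
\E\sum_{t=1}^n\ip{a_t-x}{r_t}\ge\frac{\E D_z(2\eta U)}{2\eta}+4\eta Q-\frac{\kappa n}4-\frac{3\theta}T.\label{eq:surplus}
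\end{align}
\end{lemma}
\begin{proof}
\emph{Alarm probability.} By (a3) and (a4), $Z_{t\wedge\tau}$ is a martingale. In the norm $\|\cdot\|_z$, its increments are at most $3b$ and have conditional second moments at most $2\sigma^2$. In particular,
\begin{align}
\E Z_\tau=0,\qquad \E\|Z_\tau\|_z^2\le2\sigma^2n.\label{eq:noise}
\end{align}
Bernstein's inequality in Hilbert spaces \citep{Pinelis1994} concerns a martingale started at zero, with increments at most $\beta$ and total conditional second moment at most $v$. It states that the norm of the martingale ever reaches $s$ with probability at most $2\exp(-s^2/(2v+2\beta s/3))$. Take $\beta=3b$, $v=2\sigma^2B$ and $s=\theta/100\ge2\sigma\sqrt{B\lambda}+2b\lambda$. Then $s^2\ge\lambda(4\sigma^2B+2bs)$, so the event $\gG=\{\|Z_\tau\|_z\le\theta/100\}$ fails with probability at most $T^{-3}$.

Let $\gE$ be the event that an alarm is raised, and let $p=\Pr[\gE]$. The bound $\|S_\tau\|_z\le\theta+2b\le1.01\theta$ always holds. Hence $\|L_\tau\|_z\le2\theta$ on $\gG$. Also, $\|L_\tau\|_z\ge\theta/2$ on $\gG\cap\gE$, which gives
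\begin{align}
p\theta^2\le4Q+\theta^2/T.\label{eq:alarm}
\end{align}

\emph{Correlation caused by stopping.} The next claim is that
\begin{align}
\E\ip{L_\tau}{Z_\tau}_z\ge-\frac{p\theta^2}{25}-\frac{3\theta^2}T\ge-\frac Q4-\frac{4\theta^2}T.\label{eq:cross}
\end{align}
The second inequality follows from (\ref{eq:alarm}). For the first, note that $\|L_\tau\|_z$ and $\|L_\tau-L_n\|_z$ are at most $T$, while $\|Z_\tau\|_z\le2\theta+T$. The complement of $\gG$ therefore contributes at most $T^{-2}(2\theta+T)\le3\theta^2/T$ in absolute value to each expectation below.

If $p>1/2$, then on $\gG$ we have $|\ip{L_\tau}{Z_\tau}_z|\le\theta^2/50\le p\theta^2/25$, which proves the claim.

If $p\le1/2$, then $\gG\setminus\gE$ has positive probability, and $\tau=n$ on this event. Since $L_n$ is deterministic, it follows that $\|L_n\|_z\le2\theta$. By (\ref{eq:noise}),
\begin{align*}
\E\ip{L_\tau}{Z_\tau}_z=\E\ip{L_\tau-L_n}{Z_\tau}_z.
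\end{align*}
The integrand on the right vanishes outside $\gE$, and on $\gG$ its absolute value is at most $4\theta\cdot\theta/100$. This proves (\ref{eq:cross}).

\emph{Surplus before the alarm.} A probe at $z$ has mean $x$, and a response is played with probability $1/2$. Therefore,
\begin{align*}
\E\sum_{t\le\tau}\ip{a_t-x}{r_t}=\frac\kappa2\,\E\sum_{t\le\tau}\ip{r_t}{L_{t-1}+Z_{t-1}}_z.
\end{align*}
Summation by parts gives
\begin{align*}
\sum_{t\le\tau}\ip{r_t}{L_{t-1}}_z&=\frac12\|L_\tau\|_z^2-\frac12\sum_{t\le\tau}\|r_t\|_z^2,\\
\sum_{t\le\tau}\ip{r_t}{Z_{t-1}}_z&=\ip{L_\tau}{Z_\tau}_z-\sum_{t\le\tau}\ip{L_t}{Z_t-Z_{t-1}}_z.
\end{align*}
The last sum has mean zero. Using (\ref{eq:cross}) and $\|r_t\|_z\le1$, we obtain
\begin{align}
\E\sum_{t\le\tau}\ip{a_t-x}{r_t}\ge\frac{\kappa Q}8-\frac{\kappa n}4-\frac{2\kappa\theta^2}T.\label{eq:before}
\end{align}

\emph{Surplus after the alarm.} For $t>\tau$ we have $w_t=w_{t-1}+2\eta g_t$, with $w_\tau=z$ and $w_n=z+2\eta U$. Since $2\eta b\le\rho$, (a2) gives
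\begin{align*}
\Phi(w_t)-\Phi(w_{t-1})\le2\eta\ip{\nabla\Phi(w_{t-1})}{g_t}+4\eta^2\|g_t\|_{w_{t-1}}^2.
\end{align*}
Sum over $t>\tau$, subtract $2\eta\ip xU$, divide by $2\eta$ and take expectations. Given the past, $g_t$ has mean $r_t$ and $a_t$ has mean $\nabla\Phi(w_{t-1})$. Also, $\E[n-\tau]\le Bp$. Thus
\begin{align}
\frac{\E D_z(2\eta U)}{2\eta}-\E\sum_{t>\tau}\ip{a_t-x}{r_t}\le2\eta\sigma^2Bp\le\eta Q+\frac{\eta\theta^2}T,\label{eq:after}
\end{align}
where the last step uses $\sigma^2B\le\theta^2/8$ and (\ref{eq:alarm}). Combining (\ref{eq:before}) and (\ref{eq:after}) proves the lemma, because $\kappa/8-\eta=4\eta$ and $(2\kappa+\eta)\theta^2\le3\theta$.
\end{proof}

It remains to analyze the server. Mark each client's quantities with a superscript $i$, with $\tau$ denoting that client's own stopping time. Let $\bar S$ and $\bar P$ be the averages of $S_n^i$ and $S_\tau^i$ over clients. Convexity of $D_z$ gives
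\begin{align}
\frac{D_z(\eta\bar S)}\eta\le\frac{D_z(2\eta\bar P)}{2\eta}+\frac1N\sum_{i=1}^N\frac{D_z(2\eta U^i)}{2\eta}.\label{eq:split}
\end{align}
We have $\|2\eta\bar P\|_z\le4\eta\theta\le\rho$, so (a2) applies to the first term. The vectors $Z_\tau^i$ are independent across clients. By (\ref{eq:noise}),
\begin{align}
\frac{\E D_z(2\eta\bar P)}{2\eta}\le4\eta\,\E\Big\|\frac1N\sum_iL_\tau^i\Big\|_z^2+4\eta\,\E\Big\|\frac1N\sum_iZ_\tau^i\Big\|_z^2\le\frac{4\eta}N\sum_iQ^i+\frac{8\eta\sigma^2n}N.\label{eq:pooled}
\end{align}
Now combine (\ref{eq:split}), (\ref{eq:pooled}) and Lemma \ref{lem:surplus}. The terms involving $Q^i$ and $U^i$ cancel. Since $\E\bar S=\frac1N\sum_iL_n^i$ and $\max\{8\eta,\kappa/4\}\le1/\theta$,
\begin{align*}
\frac{\E\Phi(z+\eta\bar S)-\Phi(z)}\eta\le\frac1N\sum_{i=1}^N\sum_{t=1}^n\E\ip{a_t^i}{r_t^i}+\frac n\theta\Big(1+\frac{\sigma^2}N\Big)+\frac{3\theta}T.
\end{align*}
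Take total expectations and sum over the at most $T$ phases. The left side telescopes. The server's final vector has mean $\eta\bar L$, where $\bar L=\frac1N\sum_{i,t}r_{i,t}$. By Jensen's inequality, the sum of the left sides is at least $(\Phi(\eta\bar L)-\Phi(0))/\eta$. Applying (a1) with $1/\eta=40\theta/\rho$ yields (\ref{eq:main}).\qed

\section{Proof of Theorem \ref{th:upper}}\label{app:geometry}
It suffices to verify (a1)--(a4) and substitute the constants into (\ref{eq:tuned}).

\subsection{The Euclidean Ball}\label{app:ball}
Let $\Psi(x)=-\ln(1-\|x\|^2)$, and write $\omega=\sqrt{1+\|z\|^2}$ and $\delta_z=1/(1+\omega)$. The convex conjugate of $\Psi$ is
\begin{align*}
\Phi_0(z)=\omega-1+\ln\frac2{1+\omega},\qquad\text{with}\quad\nabla\Phi_0(z)=\delta_zz.
\end{align*}
Set $\gamma=T^{-1/2}\le1/2$, $\Phi=(1-\gamma)\Phi_0$ and $\Sigma_z=\nabla^2\Phi_0(z)$. At $x_0=\delta_zz$ we have $1-\|x_0\|^2=2\delta_z$ and $\nabla^2\Psi(x_0)\succeq I/\delta_z$. Hence $\Sigma_z=\nabla^2\Psi(x_0)^{-1}\preceq\delta_zI\preceq I$.

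Choosing a point of norm $1-1/T$ in the definition of the conjugate gives $\Phi_0(\eta L)\ge(1-1/T)\eta\|L\|-\ln T$. Since $\Phi_0(0)=0$ and $\|L\|\le T$, (a1) holds with $\nu=\ln T$.

The function $\Psi$ is self-concordant, and so is its conjugate. Two standard consequences \citep{Nesterov1994} hold whenever $s=\|v\|_z<1$. First, the Bregman divergence of $\Phi_0$ from $z$ to $z+v$ is at most $-s-\ln(1-s)$, which is at most $s^2$ for $s\le1/2$. Second, $x_0+\Sigma_zv\in\Ball^d$, and this extends to $s=1$ by continuity. Since
\begin{align*}
\nabla\Phi(z)+\Sigma_zv=(1-\gamma)\Big(x_0+\Sigma_z\frac v{1-\gamma}\Big),
\end{align*}
(a2) holds with $\rho=1/2$.

To define the probe, let $q=\max\{\gamma,\delta_z\}$, so that $\|\nabla\Phi(z)\|\le(1-\gamma)(1-\delta_z)\le1-q$. With probability $1-q$, choose the action $\nabla\Phi(z)/(1-q)$ and return $g=0$. Otherwise, choose an action $V$ uniformly on the unit sphere and return
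\begin{align*}
g=\frac dq\,V\,[\ip Vr]_c,\qquad c=\sqrt{2\ln(2dT)/d},
\end{align*}
where $[\cdot]_c$ clips to $[-c,c]$. The mean $\tilde r=d\,\E\big[V[\ip Vr]_c\big]$ does not depend on $z$. By rotational symmetry, it equals $\alpha r$ for some $\alpha\in[0,1]$. The spherical cap bound $\Pr[|\ip Vr|>c]\le2e^{-dc^2/2}=1/(dT)$ gives $\|r-\tilde r\|\le1/T$. This proves (a3). Finally,
\begin{align}
\E\|g\|_z^2\le\delta_z\E\|g\|^2\le\frac{\delta_zd}q\le d,\qquad\|g\|_z^2\le\frac{\delta_zd^2c^2}{q^2}\le2d\sqrt T\ln(2dT).\label{eq:ballvar}
\end{align}
As $d\le\sqrt T$, (a4) holds with $\sigma^2=d$ and $b^2=2T\ln(2dT)$. This proves (\ref{eq:ball}).

\subsection{Arbitrary Action Sets}
Assume that $\gX$ has nonempty interior. Otherwise, use coordinates on its affine hull. This adds an action-independent constant to the rewards of each round, which changes neither the regret nor the mean of the centered estimator below.

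Let $\Phi(z)=\ln\int_\gX e^{\ip zy}dy$. Let $X$ have density proportional to $e^{\ip zy}$ on $\gX$, so that $x=\E X=\nabla\Phi(z)$. Let $\Sigma_z$ be the covariance of $X$.

For a maximizer $u$ of $\ip\cdot L$, the set $(1-1/T)u+\gX/T$ has a fraction $T^{-d}$ of the volume of $\gX$. On this set $\ip yL\ge\ip uL-2$. Thus (a1) holds with $\nu=d\ln T$.

For $v\ne0$, the variable $Y=\ip v{X-x}/\|v\|_z$ is log-concave with mean $0$ and variance $1$. Such variables satisfy $\Pr[|Y|>s]\le e^{1-s}$ \citep{Lovasz2007}, so $\E|Y|^k\le e\,k!$. For $s=\|v\|_z\le1/8$,
\begin{align*}
D_z(v)=\ln\E e^{sY}\le\frac{s^2}2+\frac{es^3}{1-s}\le s^2.
\end{align*}
Next, the Cauchy--Schwarz inequality gives $1\le\E|Y|\,\E|Y|^3\le12e\,\E\max\{Y,0\}$. Hence $\max_{y\in\gX}\ip v{y-x}\ge\|v\|_z/33$ for every $v$. Comparing support functions shows that $\gX$ contains the ellipsoid $\{x+\Sigma_zv:\|v\|_z\le1/33\}$. Thus (a2) holds with $\rho=1/33$.

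To define the probe, let $H$ be the event $\{(X-x)^\top\Sigma_z^{-1}(X-x)\le400d\}$. Markov's inequality gives $\Pr[H^c]\le1/400$. Set
\begin{align*}
m=\E[X\mid H],\qquad W=\E[(X-m)(X-m)^\top\mathbf 1_H].
\end{align*}
For $v$ and $Y$ as above, the Cauchy--Schwarz inequality gives
\begin{align*}
\frac{v^\top Wv}{\|v\|_z^2}=1-\E[Y^2\mathbf 1_{H^c}]-\frac{(\E[Y\mathbf 1_{H^c}])^2}{\Pr[H]}\ge1-\sqrt{\frac{24e}{400}}-\frac1{399}\ge\frac12.
\end{align*}
Therefore $W\succeq\Sigma_z/2$. The probe draws $X$, plays it, observes a reward $o\in[-1,1]$ and returns
\begin{align*}
g=o\,W^{-1}(X-m)\mathbf 1_H.
\end{align*}
Since $\E[(X-m)\mathbf 1_H]=0$, we have $\E g=r$. Moreover, $\|r\|_z^2=\operatorname{Var}\ip Xr\le1$, so (a3) holds. On $H$, both $X$ and $m$ lie in the ellipsoid that defines $H$. Hence $\|g\|_z\le2\|\Sigma_z^{-1/2}(X-m)\|\le80\sqrt d$, and (a4) holds with $\sigma=b=80\sqrt d$. This proves (\ref{eq:general}).\qed

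\section{Proof of Theorem \ref{th:lower}}\label{app:lower}
It suffices to bound the average regret under randomly drawn reward sequences. If $Y$ is a sum of independent uniform signs or centered uniform variables, then $\E Y^4\le3(\E Y^2)^2$, and H\"older's inequality gives
\begin{align}
\E|Y|\ge\sqrt{\E Y^2/3}.\label{eq:khintchine}
\end{align}

\emph{Full-information terms.} Give all clients the same reward vector $\pm e_1$, with a fresh uniform sign in each round. Every algorithm has expected reward zero, so the regret on $\Ball^d$ is at least $\sqrt{T/3}$. On $[-1,1]^d$, use each coordinate in this way for $\lfloor T/d\rfloor$ rounds. The regret is then $\Omega(\sqrt{dT})$.

\emph{Noise distribution.} Let $\xi^{(k)}$ be one half of the vector formed by the first $k$ coordinates of a uniform point on the unit sphere in $\R^{k+6}$. Then $\|\xi^{(k)}\|\le1/2$. The marginal of $2\xi^{(k)}$ in any unit direction has a continuously differentiable density proportional to $(1-s^2)_+^{(k+3)/2}$. A beta integral shows that its Fisher information for location is
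\begin{align*}
(k+3)^2\,\E\frac{s^2}{(1-s^2)^2}=\frac{(k+3)(k+4)}{k+1}\le10k.
\end{align*}
For a parameter $\mu\in\R^k$ with $\|\mu\|\le1/2$, consider two models. In both, the noise is independent across clients and rounds.
\begin{enumerate}
\item[(i)] $\gA=\Ball^d$, $k=d$, $r=\mu+\xi^{(d)}$, and $F=40d$.
\item[(ii)] $\gA=\{1\}\times\Ball^{d-1}$, $k=d-1$, $r=(\xi^{(1)},\mu)$, and $F=40$.
\end{enumerate}
In both models the rewards are admissible. For every action, the Fisher information matrix of one observation about $\mu$ has trace at most $F$. Write $a'\in\Ball^k$ for the part of an action that multiplies $\mu$.

\emph{A bound for disjoint segments.} Take $J$ disjoint segments of $n$ consecutive rounds, and set rewards to zero elsewhere. Suppose that each action in a segment depends on at most $K$ observations made within that segment, where $JK\ge T/2$. In segment $j$, use an independent parameter $\mu_j$ uniform on $[-\varepsilon,\varepsilon]^k$, where
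\begin{align*}
\varepsilon=\frac13\sqrt{\frac k{JKF}}.
\end{align*}
Since $T\ge k^2$, we have $\|\mu_j\|\le1/2$. By (\ref{eq:khintchine}) and $\|\cdot\|\ge\|\cdot\|_1/\sqrt k$, the best action has expected reward at least
\begin{align}
n\,\E\Big\|\sum_j\mu_j\Big\|\ge\frac{n\varepsilon\sqrt{kJ}}3.\label{eq:best}
\end{align}

Now fix an action $a$ chosen in a segment with parameter $\mu$. Condition on the algorithm's random seeds and on the history before the segment, both of which are independent of $\mu$. Let $\psi\in\R^k$ be the gradient in $\mu$ of the log-likelihood of the at most $K$ relevant observations. It is a sum of martingale differences, so $\E\|\psi\|^2\le KF$. For each coordinate $l$, we have $\partial_l\E[a'_l\mid\mu]=\E[a'_l\psi_l\mid\mu]$. Integration by parts under the uniform prior gives
\begin{align*}
\E\ip{a'}\mu=\sum_{l=1}^k\E\Big[\frac{\varepsilon^2-\mu_l^2}2\,a'_l\psi_l\Big]\le\frac{\varepsilon^2}2\E\|\psi\|\le\frac{\varepsilon^2}2\sqrt{KF}.
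\end{align*}
Together with (\ref{eq:best}), this bounds the regret from below by
\begin{align}
\frac{n\varepsilon\sqrt{kJ}}3-\frac{Jn\varepsilon^2\sqrt{KF}}2=\frac k{18\sqrt F}\cdot\frac n{\sqrt K}.\label{eq:segments}
\end{align}

\emph{Choice of segments.} First take $J=1$, $n=T$ and $K=NT$, so that $n/\sqrt K=\sqrt{T/N}$. Second, cut each phase into as many segments of length $n=\lceil T/(2M)\rceil$ as possible. Fewer than $T/(2M)$ rounds are left over per phase, so $Jn\ge T/2$. No message arrives within a segment, so we may take $K=n$. Then $n/\sqrt K\ge\sqrt{T/(2M)}$.

The factor $k/\sqrt F$ in (\ref{eq:segments}) is $\Omega(\sqrt d)$ in model (i) and $\Omega(d)$ in model (ii). Taking the largest of the resulting bounds and the full-information terms proves both claims.\qed

\section{Supplementary Analysis}\label{app:limits}
\subsection{Proof of Theorem \ref{th:adaptive}}
\emph{Upper bound.} Use the potential and probes of Appendix \ref{app:ball}. Let all clients probe at the server's vector $z$ in every round. After each phase, the server adds $\eta\bar S$ to $z$, where $\bar S$ is the average of the clients' summed estimates.

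As a function of $\|z\|^2$, the potential $\Phi_0$ has the decreasing derivative $\delta_z/2$, so it is concave in $\|z\|^2$. Hence $D_z(v)\le\delta_z\|v\|^2/2$ for all $v$. Estimation errors from different clients or rounds are orthogonal, even against an adaptive adversary. By (\ref{eq:ballvar}), a phase of length $n$ therefore has
\begin{align*}
\E D_z(\eta\bar S)/\eta\le\eta(n^2+nd/N).
\end{align*}
Telescope $\Phi$, apply Jensen's inequality, and use (a1) with $L=\frac1N\sum_{i,t}\E\tilde r_{i,t}$. This gives
\begin{align*}
\gR_T\le\frac{\ln T}\eta+\eta T\Big(B+\frac dN\Big)+2\sqrt T+2,
\end{align*}
which is $\gO(\sqrt{T(T/M+d/N)\ln T})$ for the best $\eta$. Alternatively, each client can run this method alone with $B=N=1$, which gives $\gO(\sqrt{dT\ln T})$. The smaller of the two bounds is the claimed rate.

\emph{Lower bound.} In view of Theorem \ref{th:lower}, it suffices to prove a bound of $\Omega(\sqrt{T\min\{d,T/M\}})$. Let $n=\min\{\lceil T/(2M)\rceil,\lfloor d/2\rfloor\}$. As in Appendix \ref{app:lower}, choose $J$ disjoint segments of length $n$, each within a phase, with $Jn\ge T/2$. Rewards are zero elsewhere.

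Let $H_j$ be a $(d-1)$-dimensional subspace orthogonal to $v_1+\cdots+v_{j-1}$, chosen as a function of these vectors. Draw $v_j$ uniformly on the unit sphere of $H_j$. Then $u=\sum_jv_j/\sqrt J$ is a unit vector. In segment $j$, set $r_{i,t}=P_{i,t}v_j$. Here $P_{i,t}$ projects onto the subspace of $H_j$ orthogonal to the earlier actions of client $i$ in that segment.

Condition on the random seeds, on $v_1,\ldots,v_{j-1}$ and on client $i$'s earlier observations in the segment. By induction on $t$, the vector $r_{i,t}$ is then uniform on a sphere of known radius, centered at the origin, in the range of $P_{i,t}$. Indeed, an observation reveals only the component of $v_j$ along $P_{i,t}a_{i,t}$, and the next projection removes exactly this direction. Thus $r_{i,t}$ has conditional mean zero, and the client has expected reward zero.

After $s$ rounds of the segment, the range has dimension at least $d-1-s$. The next round therefore multiplies the expected squared radius by at least $1-1/(d-1-s)$. Multiplying over $s\le n-2$ gives
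\begin{align*}
\E\ip{v_j}{r_{i,t}}=\E\|r_{i,t}\|^2\ge\frac{d-n}{d-1}\ge\frac12.
\end{align*}
For $l<j$, we have $\E\ip{v_l}{r_{i,t}}=0$ because $r_{i,t}$ is conditionally centered. The same holds for $l>j$ because $v_l$ is conditionally centered. The expected regret against $u$ is thus at least $Jn/(2\sqrt J)\ge\sqrt{nT/8}$. The vectors $v_j$ are independent of the clients' seeds. Hence some realization of them gives a deterministic adaptive adversary and a fixed comparator with at least this regret.\qed

\subsection{Proof of Theorem \ref{th:policy}}
Take $2M$ disjoint intervals of length $n=\lfloor T/(2M)\rfloor\ge T/(4M)$. Let the policy $\pi_0$ always choose $e_d$. For each interval $j$ and each $k<d$, let $\pi_{j,k}$ choose $e_k$ on interval $j$ and $e_d$ elsewhere. There are at most $2dM$ policies. Under any schedule, at least $M$ of the intervals lie within a single phase. Select $M$ such intervals.

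Let $R>0$ be an upper bound on the worst-case regret. If $R\ge n/8$, then $R\ge\sqrt{dT}/32$ and there is nothing more to prove. Otherwise, set $\varepsilon=4R/n\le1/2$.

In the null environment, each $e_k$ with $k<d$ has rewards in $\{-1,1\}$ with mean $-\varepsilon$ on the selected intervals. These rewards are independent across actions, clients and rounds, and all other rewards are zero. For a selected interval $j$ and $k<d$, environment $(j,k)$ changes the mean of $e_k$ on interval $j$ to $+\varepsilon$. Let $c_{j,k}$ and $c'_{j,k}$ be the expected number of plays of $e_k$ on interval $j$, averaged over clients, in the null environment and in environment $(j,k)$ respectively. Comparing with $\pi_0$ and with $\pi_{j,k}$ gives
\begin{align}
\varepsilon\sum_{j,k}c_{j,k}\le R,\qquad\varepsilon(n-c'_{j,k})\le R.\label{eq:counts}
\end{align}
Thus $c_{j,k}\le n/4$ and $c'_{j,k}\ge3n/4$.

Consider the two laws of a client's information at the end of interval $j$. By the last two inequalities, their total variation distance is at least $1/2$ on average over clients. The environments agree before the interval, and no message arrives within it. Each play of $e_k$ by the client contributes $\varepsilon\ln\frac{1+\varepsilon}{1-\varepsilon}\le3\varepsilon^2$ to the Kullback--Leibler divergence between the two laws. Pinsker's and Jensen's inequalities then give $1/4\le\frac32\varepsilon^2c_{j,k}$. Substituting into (\ref{eq:counts}),
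\begin{align*}
R\ge\frac{M(d-1)}{6\varepsilon}=\frac{Mn(d-1)}{24R}\ge\frac{(d-1)T}{96R}.
\end{align*}
Hence $R=\Omega(\sqrt{dT})$.\qed

\end{document}
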